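# A Tight Bound for Approximating Nash Values in Zero-Sum Stochastic Games via Soft Bellman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of replacing the linear program in Shapley's method and Minimax-Q by soft Bellman operations. We allow any network of soft maxima and minima with fixed priors and temperatures. More generally, we allow arbitrary monotone nonexpansive gates with up to $n^{1/50}$ arguments, connected with arbitrary feedback loops. We prove that the smallest such network approximating the value of every $n\times n$ game with payoffs in $[0,1]$ to within $\varepsilon$ has size $n^{\Theta(\log n/\varepsilon^2)}$, for all $n^{-1/10}\le\varepsilon\le0.49$. Enumerating sparse mixed strategies is therefore optimal up to a constant in the exponent. Polynomial-size networks have worst-case error at least $1/2-o(1)$, essentially that of the constant guess $1/2$. The same bound gives the number of states that a turn-based stochastic game needs to simulate one simultaneous move.

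## 1 Introduction

Shapley's method [1] and Minimax-Q [2] solve a zero-sum stochastic game by repeatedly computing values of matrix games. Each update therefore calls a linear program. In single-agent learning, entropy regularization gives an update in closed form [3]. Grau-Moya, Leibfried and Bou-Ammar [4] proposed a two-agent counterpart made of two nested log-sum-exp operations. Guan, Zhang and Tsiotras [5] observed that, with fixed regularization, this operator can miss the Nash equilibrium. Their SNQ2 algorithm periodically returns to the linear program to refresh its priors.

It is natural to ask whether a better soft operator would make this unnecessary. One could add layers, combine many priors and temperatures, solve small subgames exactly, or let auxiliary value functions feed back into one another. All of these designs are monotone and nonexpansive, which is the setting of the standard convergence theory for value-based learning [6]. We ask how large such a design must be to approximate the Nash value.

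Finite designs exist. Akian, Gaubert and Hochart [7] approximate Shapley operators by finite min-max expressions. The sparse strategies of Althöfer [8] and of Lipton and Young [9] give size $n^{O(\log n/\varepsilon^2)}$. The support size in that construction is optimal [8, 10], but a support bound does not exclude a network that avoids enumerating supports. Indeed, multiplicative weights approximates the value with $O(n^2\log n/\varepsilon^2)$ operations [11], although its intermediate quantities are not monotone in the payoffs.

The known obstructions concern exact or highly accurate computation. Irrational values rule out exact reductions from simultaneous-move games to rational turn-based games [12]. Oliveira and Pudlák [13] showed that monotone linear programs are superpolynomially stronger than monotone Boolean circuits. Bipartite matching can be written as a matrix game with an inverse-polynomial gap, so the theorem of Cavalar et al. [14] gives a bound of $\exp(\varepsilon^{-\Omega(1)})$ for those circuits. To our knowledge, no superpolynomial bound was known at constant accuracy, even for monotone Boolean circuits. Real-valued gates, wider gates, cyclic Boolean circuits and linear programming gates have been studied for other problems [15, 16, 17, 18].

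Our proof follows Razborov's idea of replacing each gate by a structured approximation [19]. It uses blockwise density from lifting theorems [20, 21] and its connection with spread families [22, 23], which we treat by a second moment argument (compare [24]). There are two new ingredients. The first is a pair of random games in which both agents have hidden actions, which yields the exponent $\log n/\varepsilon^2$. The second is an approximation step that is itself nonexpansive, so that it can be placed inside a fixed-point equation.

**Contributions.** (1) We determine the size needed to approximate the minimax operator, up to a constant in the exponent. (2) We show that smaller networks fail, with high probability, even to rank a high-value random game above a low-value one. (3) We deduce tight bounds for the entropy-regularized value and for turn-based simulation, and a lower bound on the bias of Q-learning with such operators.

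## 2 Background

**Zero-sum Stochastic Games.** A maximizing Player (pl) and a minimizing Opponent (op) each have $n$ actions. The value of a matrix game $Q$ is
$$\operatorname{val}(Q)=\max_{\pi^{\rm pl}}\min_{\pi^{\rm op}}\ (\pi^{\rm pl})^{\mathsf T}Q\,\pi^{\rm op}.$$
In a stochastic game with rewards $\mathcal R$, transitions $\mathcal T$ and discount factor $\gamma$, the Nash Q-function solves
$$\mathcal Q(s,i,j)=\mathcal R(s,i,j)+\gamma\sum_{s'}\mathcal T(s'|s,i,j)\operatorname{val}(\mathcal Q(s')).\tag{1}$$
Logarithms are natural, and $[k]=\{1,\dots,k\}$.

**Soft Operators.** For a prior $\rho$ and an inverse temperature $\beta$, let
$$\operatorname{sm}_{\beta,\rho}(z)=\frac1\beta\log\sum_i\rho_ie^{\beta z_i}.$$
Averages, maxima and minima arise as $\beta\to0,+\infty,-\infty$. Two-agent Soft-Q replaces $\operatorname{val}(Q)$ by
$$\operatorname{sm}_{\beta^{\rm pl},\rho^{\rm pl}}\Big(\big(\operatorname{sm}_{\beta^{\rm op},\rho^{\rm op}}(Q_{i,\cdot})\big)_{i\in[n]}\Big),\qquad\beta^{\rm op}<0<\beta^{\rm pl}.\tag{2}$$

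**Regularized Value.** For uniform $\rho$ and $\beta>0$, the entropy-regularized value of the simultaneous-move game is
$$\operatorname{val}_\beta(Q)=\max_{\pi^{\rm pl}}\min_{\pi^{\rm op}}\Big[(\pi^{\rm pl})^{\mathsf T}Q\pi^{\rm op}-\tfrac1\beta\mathrm{KL}(\pi^{\rm pl}\|\rho)+\tfrac1\beta\mathrm{KL}(\pi^{\rm op}\|\rho)\Big].$$
It differs from $\operatorname{val}(Q)$ by at most $(\log n)/\beta$.

Expression (2) is used in [4, 5] as a formula for this value, but the two quantities differ. Take the $2\times2$ identity matrix, uniform priors and $\beta^{\rm pl}=-\beta^{\rm op}=\beta$. Then $\operatorname{val}_\beta=1/2$, whereas (2) equals $-\beta^{-1}\log((1+e^{-\beta})/2)$, which tends to $0$ as $\beta\to\infty$. In (2) the Opponent sees the Player's action before moving; see also [25].

## 3 Bellman Networks

In this section we define the class of operators and state the main results.

### 3.1 The Model

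A *gate* is a function $\varphi:\mathbb R^d\to\mathbb R$ that is nondecreasing in each argument and 1-Lipschitz in the sup-norm. Every gate satisfies
$$\varphi(z)-\varphi(z')\le\max\{0,z_1-z_1',\dots,z_d-z_d'\}.\tag{3}$$

A *Bellman network* is a finite set of nodes, one of which is the output. Each node $g$ has a gate $\varphi_g$, whose arguments are nodes or entries of the input matrix $Q$. Cycles are allowed. The *size* is the number of nodes, and the *fan-in* is the largest number of arguments of a gate.

Write the resulting equations as $z=\Phi(z,Q)$. For $\lambda\in(0,1)$, the equation $z=\lambda\Phi(z,Q)$ has a unique solution $z^\lambda(Q)$. The output of the network is
$$N(Q)=\lim_{\lambda\uparrow1}z^\lambda_{\rm out}(Q),$$
and we require this limit to exist on $[0,1]^{n\times n}$. The *error* of the network is the supremum of $|N(Q)-\operatorname{val}(Q)|$ over that set.

If $z=\Phi(z,Q)$ has a unique solution $z^\star$, as in acyclic and discounted networks, then $z^\lambda\to z^\star$. Indeed,
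$$\|z^\lambda-z^\star\|_\infty\le\lambda\|z^\lambda-z^\star\|_\infty+(1-\lambda)\|z^\star\|_\infty,$$
so $z^\lambda$ stays bounded, and each of its limit points is a solution.

A soft maximum or minimum of $d$ arguments splits into $d-1$ binary gates. Thus (2) is a network of fan-in two and size $n^2-1$. A gate of fan-in $q^2$ may also compute the exact value of a $q\times q$ matrix game.

**Theorem 1.** *Fix $\varepsilon_0\in(0,1/2)$. There are positive constants $c,C,n_0$, depending only on $\varepsilon_0$, such that the following hold for $n\ge n_0$ and $n^{-1/10}\le\varepsilon\le\varepsilon_0$.*

*(i) Some acyclic network of binary maxima, minima and weighted averages has error at most $\varepsilon$ and size at most $n^{C\log n/\varepsilon^2}$.*

*(ii) Every Bellman network of fan-in at most $n^{1/50}$ and error at most $\varepsilon$ has size greater than $n^{c\log n/\varepsilon^2}$.*

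Part (ii) places no restriction on depth or numerical precision. It holds even if games with $n^{1/100}$ actions can be solved exactly at unit cost. For all $\varepsilon\le n^{-1/10}$ it gives the lower bound $\exp(\Omega(n^{1/5}\log^2n))$.

### 3.2 Sparse Policy Approximation

Part (i) is the sampling argument of [8, 9].

*Proof of Theorem 1(i).* Put $k=\lceil\log n/\varepsilon^2\rceil$ and
$$N(Q)=\max_{i_1,\dots,i_k}\ \min_j\ \frac1k\sum_{l=1}^kQ_{i_l,j}.$$
This expression uses at most $kn^{k+1}$ binary gates, and $N(Q)\le\operatorname{val}(Q)$. Draw $k$ rows independently from an optimal policy. By Hoeffding's inequality, some column average falls below $\operatorname{val}(Q)-\varepsilon$ with probability at most $ne^{-2k\varepsilon^2}<1$. Hence $N(Q)\ge\operatorname{val}(Q)-\varepsilon$. ∎

### 3.3 Two Planted Games

For the lower bound, set
$$\delta=\varepsilon(1-2\varepsilon),\qquad p=\tfrac12+\varepsilon+\delta,\qquad K=\lceil\log n/\delta^2\rceil,\qquad m=\lfloor n/K\rfloor.$$
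Note that $1-p=(1-2\varepsilon)^2/2>0$. We index rows by $(a,i)\in[K]\times[m]$ and columns by $(b,j)\in[K]\times[m]$. All random choices below are independent.

**Step 1.** For each $a\in[K]$, draw a uniform index $x_a\in[m]$ and a table $T_a\in\{0,1\}^{[K]\times[m]}$ of Bernoulli$(p)$ bits. Define
$$U_{(a,i),(b,j)}=\begin{cases}T_a(b,j)&\text{if }i=x_a,\\0&\text{otherwise.}\end{cases}$$

**Step 2.** For each $b\in[K]$, draw a uniform index $y_b\in[m]$ and a table $T'_b\in\{0,1\}^{[K]\times[m]}$ of Bernoulli$(1-p)$ bits. Define
$$W_{(a,i),(b,j)}=\begin{cases}T'_b(a,i)&\text{if }j=y_b,\\1&\text{otherwise.}\end{cases}$$

We enlarge both matrices to size $n\times n$ by repeating the first row and then the first column. This does not change their values. In $U$ the Player does well by mixing $K$ hidden rows, and in $W$ the Opponent does well by mixing $K$ hidden columns.

**Theorem 2.** *Let $n$ and $\varepsilon$ be as in Theorem 1, with $c$ small enough and $n_0$ large enough. Let $N$ be a Bellman network of fan-in at most $n^{1/50}$ and size at most $n^{c\log n/\varepsilon^2}$. With probability at least $1-7n^{-1/40}$,*
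$$\operatorname{val}(U)>\tfrac12+\varepsilon,\qquad\operatorname{val}(W)<\tfrac12-\varepsilon,\qquad\text{and}\qquad N(U)\le N(W).\tag{4}$$
*For acyclic networks, the same holds with arbitrary nondecreasing functions as gates.*

Whenever (4) holds, $N$ errs by more than $\varepsilon$ on $U$ or on $W$. Theorem 1(ii) follows. The last assertion of Theorem 2 covers monotone Boolean circuits and monotone real circuits.

*Proof outline.* The full proof is in Appendices A–C. We replace the function computed at each node by a lower envelope on the games $U$ and an upper envelope on the games $W$. The envelopes alter the computation only with small probability, and each input determines only a few hidden rows or columns that are relevant to a given envelope. Small collections of hidden rows and columns can be made to agree where they cross. This shows that the largest advantage of $U$ over $W$ at any node, suitably measured, satisfies $\theta\le\lambda\theta$. It is therefore zero for every $\lambda<1$.

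## 4 Consequences for Learning and Simulation

Throughout this section, $n$ and $\varepsilon$ are as in Theorem 1, and networks have fan-in at most $n^{1/50}$.

### 4.1 Bias of Q-Learning

**Corollary 3.** *Let $N$ have size at most $n^{c\log n/\varepsilon^2}$, be defined on all real matrices, and commute with the addition of constants. Consider the one-state discounted game whose reward matrix is $U$ or $W$ with equal probability. With probability at least $1/2-4n^{-1/40}$, replacing $\operatorname{val}$ by $N$ in (1) changes the value of the state by more than $\varepsilon/(1-\gamma)$.*

*Proof.* For a reward matrix $R$, the two state values are $\operatorname{val}(R)/(1-\gamma)$ and $N(R)/(1-\gamma)$. By Theorem 2, the failure probabilities on $U$ and $W$ sum to at least $1-7n^{-1/40}$. ∎

By averaging, the corollary also applies when the network, its priors and its temperatures are chosen at random, independently of the game.

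### 4.2 Closed Forms for the Regularized Value

The discrepancy noted in Section 2 cannot be removed by a modest enlargement of (2).

**Corollary 4.** *For $9\log n\le\beta\le n^{1/10}$, the smallest network that approximates $\operatorname{val}_\beta$ on $[0,1]^{n\times n}$ to within $2(\log n)/\beta$ has size $\exp(\Theta(\beta^2))$.*

*Proof.* Use $|\operatorname{val}_\beta-\operatorname{val}|\le(\log n)/\beta$. Apply Theorem 1(i) with $\varepsilon=(\log n)/\beta$, and Theorem 1(ii) with $\varepsilon=3(\log n)/\beta\le1/3$. ∎

### 4.3 Turn-Based Simulation

Consider a finite game of perfect information whose nonterminal states belong to the Player, the Opponent or chance. Each terminal state pays a specified entry of $Q$ or a constant in $[0,1]$, and infinite play pays zero. The transition probabilities are arbitrary real numbers that do not depend on $Q$.

**Corollary 5.** *The least number of states of such a game whose value is within $\varepsilon$ of $\operatorname{val}(Q)$ for every $Q\in[0,1]^{n\times n}$ is $n^{\Theta(\log n/\varepsilon^2)}$.*

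*Proof.* The network of Theorem 1(i) is such a game. Conversely, a game with $s$ states can be split into one with at most $s^2$ states, each having at most two successors. Its value vector $z^\star$ is the least nonnegative solution of its optimality equations $z=\Phi(z,Q)$ [26].

Iterating $\lambda\Phi$ from zero shows that $0\le z^\lambda\le z^\star$ and that $z^\lambda$ increases with $\lambda$. The limit is a nonnegative solution, so it equals $z^\star$. The game is thus a Bellman network, and Theorem 1(ii) applies. ∎

No bound on the duration of play is needed. The corollary concerns simulations that use the entries of $Q$ as payoffs. It does not cover constructions that also use their negatives, such as [27], or general polynomial-time reductions.

## 5 Conclusions and Future Work

Among monotone nonexpansive designs, enumerating sparse policies is essentially the best way to approximate the minimax operator. A polynomial-size replacement for the linear program must leave this class. SNQ2 does so by computing its priors from the current Q-function, and multiplicative weights does so at every step, so the lower bound does not apply to either algorithm.

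We have not optimized the exponents $1/10$ and $1/50$. It remains open whether the size $n^{\Theta(\log n/\varepsilon^2)}$ persists down to $\varepsilon=n^{-1/2+\kappa}$ for every fixed $\kappa>0$.

## Appendix A: Regular Sets and Envelopes

This appendix constructs the envelopes. Appendix B shows that the two planted games can be made to agree locally, and Appendix C combines these facts.

### A.1 Parameters

Define
$$\chi=\frac{p^2}{1-p}+\frac{(1-p)^2}{p}=1+\frac{(2p-1)^2}{p(1-p)},\qquad L=n^{1/40},\qquad r=\Big\lfloor\frac{\log n}{40\log\chi}\Big\rfloor.$$
Since $2\varepsilon\le2p-1\le4\varepsilon$ and $(1-2\varepsilon)^2/4\le p(1-p)\le1/4$, we have
$$\varepsilon^2\le\log\chi\le64\varepsilon^2/(1-2\varepsilon_0)^2.$$
Also $64\log n\le K=O(n^{1/5}\log n)$. For $c=(1-2\varepsilon_0)^2/204800$ and large $n_0$, it follows that
$$1\le r\le K,\qquad m+1\le2^K,\qquad2L\le2^K,\tag{5}$$
$$64K^3L^4\chi^{2r}\le m,\tag{6}$$
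$$n^{1/50}\le L/2,\qquad n^{c\log n/\varepsilon^2}\le L^{r-1}.\tag{7}$$
For (6), note that $L^4\chi^{2r}\le n^{3/20}$. The left side is therefore $O(n^{3/4}\log^3n)$, while $m=\Omega(n^{4/5}/\log n)$.

### A.2 Basic Definitions

Let $\Omega=[m]\times\{0,1\}^{[K]\times[m]}$. The game $U$ is a function of $u=((x_a,T_a))_{a\in[K]}\in\Omega^K$, and $W$ is a function of $w=((y_b,T'_b))_{b\in[K]}\in\Omega^K$. We call the $K$ coordinates *blocks*. We write $\mu$ and $\mu'$ for the laws of $u$ and $w$, and also for their marginals on any set of blocks.

**Positions.** We say that $u$ and $w$ *agree on* $A\times B\subseteq[K]^2$ if
$$T_a(b,y_b)=T'_b(a,x_a)\qquad\text{for all }a\in A,\ b\in B.$$

A *position* is a tuple $P=(A,B,(i_a)_{a\in A},(j_b)_{b\in B},M)$, where $A,B\subseteq[K]$ have size at most $r$, the indices $i_a,j_b$ lie in $[m]$, and $M\in\{0,1\}^{A\times B}$.

- The input $u$ *fits* $P$ if $x_a=i_a$ on $A$ and $T_a(b,j_b)=M_{ab}$ on $A\times B$.
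- The input $w$ *fits* $P$ if $y_b=j_b$ on $B$ and $T'_b(a,i_a)=M_{ab}$ on $A\times B$.

These conditions depend only on $u_A$ and $w_B$, respectively. For $|A|,|B|\le r$, two inputs agree on $A\times B$ exactly when they fit a common position with these index sets. By (5), there are at most $(m+1)^{2K}2^{K^2}\le2^{3K^2}$ positions.

The remaining definitions are stated for the Player. For the Opponent, replace $u,\mu,A$ by $w,\mu',B$.

**Spread Laws.** Let $z\in\Omega^A$. A law $\nu_z$ on $\Omega^K$ is *spread from $z$* if $u_A=z$ almost surely and
$$\nu_z(u_I=v)\le L^{|I|}\mu(v)\qquad\text{for all }I\subseteq[K]\setminus A,\ v\in\Omega^I.$$
We call $z$ a *core* of a set $Z\subseteq\Omega^K$ if $Z$ supports a law spread from $z$. The core is *small* if $|A|\le r$.

**$P$-Laws.** Let $F\subseteq\Omega^A$ consist of elements that fit $P$, and suppose that $\mu(F)\ge2^{-4K^2}$. Draw $z$ from $\mu(\cdot\mid F)$, and then draw $u$ from a law $\nu_z$ spread from $z$. Any law $\nu$ obtained in this way is a *$P$-law*. Since $L^K\le2^{K^2}$, it satisfies
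$$\nu(u_I=v)\le L^{|I|}\mu(v)\quad\text{if }I\cap A=\emptyset,\qquad\qquad\nu(u)\le2^{5K^2}\mu(u).\tag{8}$$

A pair $(\nu,\nu')$ is *compatible* if, for some position $P$, the law $\nu$ is a $P$-law of the Player and $\nu'$ is a $P$-law of the Opponent. The empty position shows that $(\mu,\mu')$ is compatible.

**Regular Sets.** A set $Z\subseteq\Omega^K$ is *regular* if each $u\in Z$ has a set $A\subseteq[K]$, with $|A|\le r$, such that the following holds. Whenever $u$ fits a position $P$ whose Player index set is $A$, the set $Z$ supports a $P$-law. We call $A$ a *handle* of $u$ in $Z$. The whole space is regular, with empty handles.

### A.3 Envelopes

**Lemma 6.** *Every set $Z$ with $\mu(Z)>2L^{-r}$ contains a nonempty regular set. The same holds for the Opponent.*

*Proof.* For a position $P$ with Player index set $A$, let $F_P(Z)\subseteq\Omega^A$ be the set of cores of $Z$ that fit $P$. This set can only shrink when $Z$ shrinks.

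As long as some position has $0<\mu(F_P(Z))<2^{-4K^2}$, delete from $Z$ all $u$ with $u_A\in F_P(Z)$. After this deletion $F_P$ is empty, and it stays empty. Each position is thus used at most once, and the total mass deleted is at most $2^{-K^2}\le L^{-r}$. The remaining set $Z_1$ has $\mu(Z_1)>L^{-r}$, and each $F_P(Z_1)$ is empty or has measure at least $2^{-4K^2}$.

We next show that $Z_1$ has a small core. Put $\nu=\mu(\cdot\mid Z_1)$, and choose $A\subseteq[K]$ and $z\in\Omega^A$ to maximize
$$\frac{\nu(u_A=z)}{L^{|A|}\mu(z)}.$$
The empty set gives the ratio $1$, while the ratio for $A$ is less than $L^{r-|A|}$. Hence $|A|\le r$. Comparing with the ratios for supersets of $A$ shows that $\nu(\cdot\mid u_A=z)$ is spread from $z$.

Let $Z_2$ be the set of elements of $Z_1$ that extend a small core of $Z_1$. It is nonempty. Take $u\in Z_2$, and let $u_A$ be a small core of $Z_1$. If $u$ fits a position $P$ with Player index set $A$, then $F_P(Z_1)$ contains $u_A$, so it has measure at least $2^{-4K^2}$. The spread laws that witness its elements are supported in $Z_2$, by the definition of $Z_2$. Their mixture is a $P$-law, so $Z_2$ is regular. ∎

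For $h:\Omega^K\to\mathbb R$, define
$$h^\downarrow(u)=\max_{Z\ni u}\ \min_Zh,\qquad\qquad h^\uparrow(w)=\min_{Z\ni w}\ \max_Zh.$$
Here $Z$ ranges over the Player's regular sets in the first formula and over the Opponent's in the second.

**Lemma 7.** *The maps $h\mapsto h^\downarrow$ and $h\mapsto h^\uparrow$ are nonexpansive in the sup-norm. Moreover,*
$$\mu(h^\downarrow\ne h)\le2L^{-r},\qquad\mu'(h^\uparrow\ne h)\le2L^{-r}.$$

*Proof.* Maxima and minima over fixed families are nonexpansive. Clearly $h^\downarrow\le h$. Suppose that $\{h^\downarrow<h\}$ contained a nonempty regular set $Z$. A minimizer $u$ of $h$ on $Z$ would satisfy $h^\downarrow(u)\ge\min_Zh=h(u)$, a contradiction. Lemma 6 now gives the first bound. The second is symmetric. ∎

## Appendix B: Local Agreement of the Planted Games

### B.1 A Covering Lemma

Let $0\le\ell\le2r$ and $\Sigma=\{0,1\}^\ell$. Let $\sigma$ and $\tau$ be the laws Bernoulli$(p)^{\otimes\ell}$ and Bernoulli$(1-p)^{\otimes\ell}$, in either order. In both cases,
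$$\sum_{s\in\Sigma}\frac{\sigma(s)^2}{\tau(s)}=\chi^\ell.$$

A *pattern* is a set of triples $(a,i,s)\in[K]\times[m]\times\Sigma$ with at most one triple for each $a$. A table $H:[K]\times[m]\to\Sigma$ *contains* a pattern if $H(a,i)=s$ for each of its triples.

**Lemma 8.** *Let $\xi$ be a random pattern such that, for every fixed pattern $\xi_0$,*
$$\Pr[\xi_0\subseteq\xi]\le\prod_{(a,i,s)\in\xi_0}\frac{2L^2\sigma(s)}m.\tag{9}$$
*Let $H$ have independent entries with law $\tau$. The probability that $H$ contains no pattern in the support of $\xi$ is at most $2^{-8K^2}$.*

*Proof.* Put $t=4K^2$. Give each location $(a,i)$ an independent uniform color in $[t]$. For a color $k$, define
$$D_k=\mathbb E_\xi\prod_{(a,i,s)\in\xi}\frac{t\cdot\mathbf 1\{(a,i)\text{ has color }k,\ H(a,i)=s\}}{\tau(s)}.$$
Over the colors and $H$, we have $\mathbb ED_k=1$.

For the second moment, take two independent copies of $\xi$. A location used by exactly one copy contributes the factor $1$ in expectation. A location used by both contributes $t/\tau(s)$ if both require the same symbol $s$, and zero otherwise. Summing over the possible intersections of the two copies and using (9) gives
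$$\mathbb ED_k^2\le\sum_{\xi_0}\Pr[\xi_0\subseteq\xi]^2\prod_{(a,i,s)\in\xi_0}\frac t{\tau(s)}\le\Big(1+\frac{4L^4t\chi^\ell}m\Big)^K.$$
By (6), this is at most $e^{1/4}<4/3$. The Cauchy–Schwarz inequality then gives $\Pr[D_k=0]\le1/4$.

Fix a coloring for which the average over $k$ of $\Pr_H[D_k=0]$ is at most $1/4$. The variables $D_k$ now depend on disjoint parts of $H$, so they are independent. By the arithmetic-geometric mean inequality, they all vanish with probability at most $4^{-t}=2^{-8K^2}$. If some $D_k$ is positive, then $H$ contains a pattern in the support of $\xi$. ∎

### B.2 The Agreement Lemma

**Lemma 9.** *Let $(\nu,\nu')$ be compatible, and let $\nu(X)\ge1/L$ and $\nu'(Y)\ge1/L$. Assign to each $u\in X$ a set $A(u)\subseteq[K]$, and to each $w\in Y$ a set $B(w)\subseteq[K]$, all of size at most $r$. Then some $u\in X$ and $w\in Y$ agree on $A(u)\times B(w)$.*

*Proof.* Let $P=(A,B,(i_a),(j_b),M)$ be a position that witnesses compatibility. We may assume that $X$ and $Y$ lie in the supports of $\nu$ and $\nu'$, so all their elements fit $P$.

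**Step 1.** We match the Player's new blocks with the Opponent's blocks in $B$. For $u\in X$, define
$$\xi(u)=\big\{\big(a,\ x_a,\ (T_a(b,j_b))_{b\in B}\big):a\in A(u)\setminus A\big\}.$$
There are at most $(1+m2^r)^K\le2^{2K^2}$ possible patterns. Write $X_\xi=\{u\in X:\xi(u)=\xi\}$, and call $\xi$ *popular* if $\nu(X_\xi)\ge2^{-2K^2}/(2L)$.

The union of the sets $X_\xi$ over popular $\xi$ has $\nu$-measure at least $1/(2L)$. Draw $u$ from $\nu$ conditioned on this union, and let $\sigma=\text{Bernoulli}(p)^{\otimes B}$. By (8), every nonempty pattern $\xi_0$ satisfies
$$\Pr[\xi_0\subseteq\xi(u)]\le2L\prod_{(a,i,s)\in\xi_0}\frac{L\sigma(s)}m.$$
The probability is zero if $\xi_0$ uses a block in $A$. Hence (9) holds.

Let $F'\subseteq\Omega^B$ and $(\nu'_z)_{z\in F'}$ be the data defining $\nu'$, and put
$$G=\{z\in F':\nu'_z(Y)\ge1/(2L)\}.$$
Since $\nu'(Y)\ge1/L$, we have $\mu'(G\mid F')\ge1/(2L)$. Therefore
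$$\mu'(G)\ge2^{-4K^2}/(2L)>2^{-8K^2}.$$

Each $z\in\Omega^B$ determines the table $H(a,i)=(T'_b(a,i))_{b\in B}$. Under $\mu'$, its entries are independent with law Bernoulli$(1-p)^{\otimes B}$. By Lemma 8, the table of some $z\in G$ contains some popular $\xi$. Fix this $z$ and this $\xi$.

All $u\in X_\xi$ have the same set $\widehat A=A\cup A(u)$ and the same indices $(x_a)_{a\in\widehat A}$, with $|\widehat A|\le2r$. Every $u\in X_\xi$ agrees on $\widehat A\times B$ with every $w$ that has $w_B=z$. On $A\times B$ this holds because both inputs fit $P$. On $(\widehat A\setminus A)\times B$ it holds because $H$ contains $\xi$. Finally, (8) gives
$$\mu(X_\xi)\ge2^{-7K^2}/(2L)>2^{-8K^2}.\tag{10}$$

**Step 2.** We match the Opponent's new blocks with all of $\widehat A$. Draw $w$ from $\nu'_z(\cdot\mid Y)$, and define
$$\zeta(w)=\big\{\big(b,\ y_b,\ (T'_b(a,x_a))_{a\in\widehat A}\big):b\in B(w)\setminus B\big\}.$$
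The law $\nu'_z$ is spread from $z$, and the conditioning costs a factor of at most $2L$. Thus $\zeta(w)$ satisfies (9) with $\sigma=\text{Bernoulli}(1-p)^{\otimes\widehat A}$.

Under $\mu$, the table $H'(b,j)=(T_a(b,j))_{a\in\widehat A}$ has independent entries with law Bernoulli$(p)^{\otimes\widehat A}$. By Lemma 8 and (10), the table of some $u\in X_\xi$ contains $\zeta(w)$ for some $w\in Y$ with $w_B=z$.

This pair agrees on $\widehat A\times(B(w)\setminus B)$, and by Step 1 it also agrees on $\widehat A\times B$. These two sets cover $A(u)\times B(w)$. ∎

## Appendix C: Proof of the Lower Bound

We first insert the envelopes into the network equations. We then compare the solutions on the two games, and finally return to the original network.

### C.1 The Modified Equations

Fix a network as in Theorem 2 and a number $\lambda\in(0,1)$. By (7), the network has fan-in at most $L/2$ and size $S\le L^{r-1}$.

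For a matrix entry $e$, put $f_e(u)=U_e$ and $f'_e(w)=W_e$. For each node $g$, with arguments $e_1,\dots,e_d$, impose the following equations between functions on $\Omega^K$:
$$\begin{aligned}h_g&=\lambda\varphi_g(f_{e_1},\dots,f_{e_d}),&\qquad f_g&=h_g^\downarrow,\\h'_g&=\lambda\varphi_g(f'_{e_1},\dots,f'_{e_d}),&f'_g&=(h'_g)^\uparrow.\end{aligned}\tag{11}$$
By Lemma 7, each line defines a $\lambda$-contraction in the sup-norm taken over all nodes and inputs. Hence (11) has a unique solution.

Define
$$\theta=\max\Big\{0,\ \max_{g,\ (\nu,\nu')}\Big(\min_{\operatorname{supp}\nu}h_g-\max_{\operatorname{supp}\nu'}h'_g\Big)\Big\},$$
where $g$ ranges over nodes and $(\nu,\nu')$ over compatible pairs. The maximum exists because there are finitely many possible supports.

**Lemma 10.** *For every compatible pair $(\nu,\nu')$ and every node or entry $e$,*
$$(\nu\otimes\nu')\big[f_e(u)-f'_e(w)>\theta\big]<2/L.$$

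*Proof.* We first prove the following statement:
$$\nu(X),\ \nu'(Y)\ge1/L\quad\Longrightarrow\quad f_e(u)-f'_e(w)\le\theta\ \text{ for some }u\in X,\ w\in Y.\tag{12}$$

Suppose that $e$ is the entry $((a,i),(b,j))$ or a copy of it. Lemma 9 gives a pair that agrees on $\{a\}\times\{b\}$. If $i\ne x_a$, then $U_e=0$. If $j\ne y_b$, then $W_e=1$. Otherwise $U_e=W_e$. In every case $U_e-W_e\le0\le\theta$.

Suppose that $e$ is a node. For each $u$, choose a regular set $Z(u)\ni u$ with $f_e(u)=\min_{Z(u)}h_e$, and a handle $A(u)$ of $u$ in it. For each $w$, choose a regular set $Z'(w)\ni w$ with $f'_e(w)=\max_{Z'(w)}h'_e$, and a handle $B(w)$ of $w$ in it.

Lemma 9 gives $u\in X$ and $w\in Y$ that fit a common position $P_1$ with index sets $A(u)$ and $B(w)$. By regularity, $Z(u)$ and $Z'(w)$ support $P_1$-laws $\nu_1$ and $\nu'_1$. These laws are compatible, so
$$f_e(u)-f'_e(w)\le\min_{\operatorname{supp}\nu_1}h_e-\max_{\operatorname{supp}\nu'_1}h'_e\le\theta.$$
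This proves (12).

Now let $t$ be the largest value of $f_e$ for which $\nu(f_e\ge t)\ge1/L$. Then $\nu(f_e>t)<1/L$. Applying (12) with $X=\{f_e\ge t\}$ shows that $\nu'(f'_e<t-\theta)<1/L$. Outside these two events, $f_e(u)-f'_e(w)\le\theta$. ∎

**Lemma 11.** $\theta=0$.

*Proof.* Fix a node $g$ and a compatible pair $(\nu,\nu')$. The node has at most $L/2$ arguments. By Lemma 10 and a union bound, there are $u\in\operatorname{supp}\nu$ and $w\in\operatorname{supp}\nu'$ with $f_e(u)-f'_e(w)\le\theta$ for every argument $e$ of $g$. By (3),
$$\min_{\operatorname{supp}\nu}h_g-\max_{\operatorname{supp}\nu'}h'_g\le h_g(u)-h'_g(w)\le\lambda\theta.$$
Maximizing over $g$ and $(\nu,\nu')$ gives $\theta\le\lambda\theta$, and so $\theta=0$. ∎

### C.2 Proof of Theorem 2

**Values of the Games.** In $U$, let the Player mix uniformly over the rows $(a,x_a)$. Each column then pays the average of $K$ independent Bernoulli$(p)$ bits. By Hoeffding's inequality, some column pays at most $p-\delta=1/2+\varepsilon$ with probability at most $ne^{-2K\delta^2}\le1/n$. Thus $\operatorname{val}(U)>1/2+\varepsilon$ except with probability $1/n$. Symmetrically, $\operatorname{val}(W)<1/2-\varepsilon$ except with probability $1/n$.

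**Outputs of the Network.** By Lemma 7, we have $f_g(u)=h_g(u)$ at every node, except on a set of $\mu$-measure at most $2SL^{-r}\le2/L$. For any $u$ outside this set, (11) says that $(f_g(u))_g$ solves $z=\lambda\Phi(z,U)$. By uniqueness, $f_{\rm out}(u)=z^\lambda_{\rm out}(U)$. In the same way, $f'_{\rm out}(w)=z^\lambda_{\rm out}(W)$ except with probability $2/L$.

Lemmas 10 and 11, applied to the compatible pair $(\mu,\mu')$, now give
$$\Pr\big[z^\lambda_{\rm out}(U)>z^\lambda_{\rm out}(W)\big]\le6/L\qquad\text{for every }\lambda\in(0,1).$$
The sample space is finite. For $\lambda$ close enough to $1$, the event $N(U)>N(W)$ is therefore contained in the event above. Hence (4) fails with probability at most $6/L+2/n\le7n^{-1/40}$.

**Arbitrary Monotone Gates.** Consider an acyclic network of nondecreasing functions $\varphi_g$. On Boolean inputs, node $g$ receives only a finite set $E_g$ of argument vectors. For a sufficiently large $\Lambda\ge1$, every function
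$$\widetilde\varphi_g(z)=\min_{v\in E_g}\Big[\varphi_g(v)+\Lambda\max\{0,z_1-v_1,\dots,z_d-v_d\}\Big]$$
equals $\varphi_g$ on $E_g$. Indeed, for $z\in E_g$, the terms with $v\ge z$ are at least $\varphi_g(z)$ by monotonicity, and all other terms grow with $\Lambda$.

These functions are nondecreasing and $\Lambda$-Lipschitz. Give the matrix entries depth zero, and divide the value of each node of depth $k$ by $\Lambda^k$. The resulting gates are 1-Lipschitz, and the output on Boolean inputs is multiplied by a positive constant. The event $N(U)\le N(W)$ is unchanged, so the case already proved applies. ∎

## References

[1] L. S. Shapley, "Stochastic games," *Proc. Natl. Acad. Sci.*, 1953.

[2] M. L. Littman, "Markov games as a framework for multi-agent reinforcement learning," *ICML*, 1994.

[3] R. Fox, A. Pakman, and N. Tishby, "Taming the noise in reinforcement learning via soft updates," *UAI*, 2016.

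[4] J. Grau-Moya, F. Leibfried, and H. Bou-Ammar, "Balancing two-player stochastic games with soft Q-learning," arXiv:1802.03216.

[5] Y. Guan, Q. Zhang, and P. Tsiotras, "Learning Nash equilibria in zero-sum stochastic games via entropy-regularized policy approximation," arXiv:2009.00162.

[6] M. L. Littman and C. Szepesvári, "A generalized reinforcement-learning model: Convergence and applications," *ICML*, 1996.

[7] M. Akian, S. Gaubert, and A. Hochart, "Minimax representation of nonexpansive functions and application to zero-sum recursive games," arXiv:1605.04518.

[8] I. Althöfer, "On sparse approximations to randomized strategies and convex combinations," *Linear Algebra Appl.*, 1994.

[9] R. J. Lipton and N. E. Young, "Simple strategies for large zero-sum games with applications to complexity theory," *STOC*, 1994.

[10] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," *SIAM J. Comput.*, 2015.

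[11] Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games Econ. Behav.*, 1999.

[12] K. Chatterjee, L. Doyen, H. Gimbert, and T. A. Henzinger, "Randomness for free," arXiv:1006.0673.

[13] M. de Oliveira Oliveira and P. Pudlák, "Representations of monotone Boolean functions by linear programs," *ACM Trans. Comput. Theory*, 2019.

[14] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, and D. Sokolov, "Monotone circuit complexity of matching," arXiv:2507.16105.

[15] P. Pudlák, "Lower bounds for resolution and cutting plane proofs and monotone computations," *J. Symb. Logic*, 1997.

[16] P. Hrubeš and P. Pudlák, "A note on monotone real circuits," ECCC TR17-048.

[17] B. P. Cavalar and I. C. Oliveira, "Boolean circuit complexity and two-dimensional cover problems," arXiv:2503.14117.

[18] K. Sheshadri, "Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares," arXiv:2607.23471.

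[19] A. A. Razborov, "Lower bounds on the monotone complexity of some Boolean functions," *Dokl. Akad. Nauk SSSR*, 1985.

[20] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, 2016.

[21] A. Garg, M. Göös, P. Kamath, and D. Sokolov, "Monotone circuit lower bounds from resolution," *Theory Comput.*, 2020.

[22] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, 2021.

[23] S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang, "Lifting with sunflowers," *ITCS*, 2022.

[24] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, "A second moment proof of the spread lemma," preprint, 2022.

[25] Y. Ichikawa, "Thermal min-max games: Unifying bounded rationality and typical-case equilibrium," arXiv:2602.14858.

[26] J. Filar and K. Vrieze, *Competitive Markov Decision Processes*, Springer, 1997.

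[27] S. Gaubert and Y. Vlassopoulos, "ReLU and softplus neural nets as zero-sum turn-based games," arXiv:2512.20582.
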